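# TRUTHFUL DISTRIBUTED VOTING WITH SHORT BALLOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $N$ agents with preferences in $[0,1]$ must elect one of $K\ge3$ candidates so as to nearly maximize the total preference, and each agent may disclose at most $b$ bits. Auer and Cesa-Bianchi studied this problem for agents who vote as instructed. We study it for selfish agents. A scheme may charge payments and put a secret random question to each agent. For all preferences, the honest answer must exactly maximize an agent's expected utility when the others are honest. We show that one bit per agent suffices for regret $13K\sqrt N\ln K$ when $N\ge K^2$. For $1\le b\le K$ and $N\ge CK^8$, we prove that the optimal regret is $(K/b)\sqrt N$ up to factors logarithmic in $K$. Obedient agents achieve $O(\sqrt{(K/b)N\ln K})$, so incentives essentially square the factor lost to short ballots.

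**Mathematics Subject Classification.** 68W15, 68Q11, 91B12, 91B03.

## INTRODUCTION

Each of $N$ agents has a preference $x_{i,j}\in[0,1]$ for each of $K$ candidates. The agents cast short ballots simultaneously, and the aim is to elect a candidate $j$ with large total preference $G_j=\sum_i x_{i,j}$. The regret of a scheme is the worst-case expected difference between $\max_jG_j$ and the total preference of the winner.

Auer and Cesa-Bianchi [1] showed that small regret is compatible with almost complete secrecy of the preferences. In their linear voting scheme, agent $i$ votes for $j$ with probability proportional to $x_{i,j}$. To run it with $b$-bit ballots, name $b$ random candidates to each agent, who votes for each named $j$ with probability $x_{i,j}$. The proof of [1, Th. 2.2] uses only the means of the votes and the independence of the agents, and it bounds the regret by
$$4\sqrt{(K/b)\,N\ln K}. \tag{1}$$

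An agent has no reason to follow this rule, since she does better by supporting her favourite among the front-runners. The classical remedy is the Clarke tax [6], but it asks for the entire preference table. Rounding the table destroys truthfulness, because the best way to round depends on which candidates are in contention. The wish to combine Clarke's incentives with partial disclosure goes back to Ephrati and Rosenschein [9], whose work is cited as motivation in [1]. We ask whether a scheme can have short ballots, exact incentives and small regret at the same time, and at what cost.

We allow payments and secret random questions, and we call a scheme truthful if honest voting is an equilibrium for every profile of preferences, in expectation over the coins of the scheme. No prior on the preferences is assumed. Our Jury Voting Scheme (JVS) is truthful and needs only one bit from each agent, her answer to the question "would you rather have $j$ elected and pay $\theta$, or have $k$ elected?" Its regret is $O(K\sqrt N\ln K)$ for $N\ge K^2$ (Th. 2.3).

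We then determine the trade-off between ballot length and regret. Let $R(N,K,b)$ be the optimal regret of truthful $b$-bit schemes. Corollary 2.6 and Theorem 3.1 give, for $K\ge3$, $1\le b\le K$ and $N\ge CK^8$,
$$c\,\frac Kb\sqrt N\;\le\;R(N,K,b)\;\le\;C\,\frac Kb\sqrt N\,\ln K\,\ln(2b). \tag{2}$$
Thus the factor $\sqrt{K/b}$ in (1) becomes $K/b$. In electorates of this size, matching what obedient agents achieve with one bit requires $\Omega(\sqrt{K/\ln K})$ bits.

We know of no earlier truthful scheme with bounded ballots and regret $o(N)$ for real preferences over three or more candidates. Blumrosen, Nisan and Segal [4] and Blumrosen and Feldman [3] design mechanisms with few messages for one-dimensional types. The sampling approach of Green and Laffont [11] questions few agents, but those agents reveal everything. In the literature on valuation surveys, a single binary choice is known to be truthful under suitable conditions, and the incentive problems created by further alternatives are well recognized [5, 16].

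Gaps between truthful and unrestricted communication have been studied for public projects with combinatorial valuations [14], for computing payments [7, 10], and for selling to one buyer [15]. Mandal *et al.* [13] trade bits against welfare in voting without incentives.

We borrow random prices from [2] and exponential weights as a truthful rule from [12]. The strategy of obtaining exact incentives from exactly unbiased sampling comes from Dughmi *et al.* [8], where agents report their full types. The main new ingredient is a jury, whose verdict has mean zero under honest play and serves only to change the direction of each agent's influence.

## 1. NOTATION

Throughout, $K\ge3$, and $c,C$ denote positive absolute constants. The table of agent $i$ is $x_i\in[0,1]^K$. We set $G=\sum_ix_i$ and $G_{\rm best}=\max_jG_j$. We write $e_j$ for the unit vectors and $z_{jk}=e_j-e_k$. A *lottery* is a probability vector on the candidates.

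A *$b$-bit scheme* draws random questions $\omega_1,\dots,\omega_N$ from a joint law that does not depend on the tables. Agent $i$ sees only $\omega_i$ and returns a ballot $B_i$ from a set of size at most $2^b$. The scheme prescribes an *honest* ballot, a function of $\omega_i$ and $x_i$. Any coins used by the agent may be included in $\omega_i$. Using the questions, the ballots and further randomness, the scheme elects a winner and charges bounded payments, possibly negative. An agent's utility is her preference for the winner minus her payment.

The scheme is *truthful* if the following holds for all tables $x_1,\dots,x_N$, every $i$ and almost every $\omega_i$: when the other agents are honest, the honest ballot maximizes the expected utility of $i$ given $\omega_i$. The *regret* is the supremum over all tables of $G_{\rm best}-\mathbb E[G_{\rm winner}]$ under honest voting.

For $\tau>0$ let $p(y)$ be the lottery with $p_j(y)\propto e^{y_j/\tau}$. It satisfies $\langle p(y),y\rangle\ge\max_jy_j-\tau\ln K$. Hence, if $y=\alpha G+\zeta$ up to a multiple of the all-ones vector, with $\alpha>0$ and $\mathbb E\zeta=0$, then
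$$G_{\rm best}-\mathbb E\langle p(y),G\rangle\le\frac{\tau\ln K+\mathbb E\max_j\zeta_j}{\alpha}. \tag{3}$$
With $\partial=(\partial_1,\dots,\partial_K)$, differentiation gives
$$\langle X,\partial\rangle\,p=\frac1\tau\sum_{j<k}p_jp_k\langle z_{jk},X\rangle\,z_{jk}\qquad(X\in\mathbb R^K). \tag{4}$$

We also use Hoeffding's bound on moment generating functions for sums over a random subset of the agents. This is legitimate because, by Maclaurin's inequality, sampling with replacement can only increase the moment generating function.

## 2. ANALYSIS OF THE JURY VOTING SCHEME

An agent who is asked to compare $j$ with $k$ will answer honestly if her answer moves probability only between $j$ and $k$, at the stated price. In an ordinary tally, her vote for $j$ also hurts every other front-runner. We therefore assign each agent, at random and without telling her, either to the tally or to a jury. Her influence as a juror is designed to cancel the unwanted part of her influence in the tally.

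### 2.1. Juries

In Section 2 the questions are i.i.d. and all agents have the same honest rule. A *statistic* is a real function $r(\omega,B)$ of one question and one ballot, and $r(i)$ stands for $r(\omega_i,B_i)$. A statistic is *null* if its mean under honest voting is zero for every table. It is *$W$-sparse* if there is a function $w$ with $\mathbb Ew(\omega)\le5$ and $|r(\omega,B)|\le w(\omega)\le W$ for all $\omega,B$. Put
$$\gamma=\big(2W(W+5N)\big)^{-1/2}.$$

**Lemma 2.1.** *Let $r$ be null and $W$-sparse. From the questions and ballots of a set of at most $N$ jurors, one can compute a randomized verdict $J\in[-1,1]$ with the following property. If all jurors other than $i$ are honest, then, whatever their tables,*
$$\mathbb E[J\mid\omega_i,B_i]=\gamma\,r(i).$$
*In particular, $\mathbb EJ=0$ if all jurors are honest.*

*Proof.* For each juror draw independently $Z_i\in\{-1,0,1\}$, nonzero with probability $w(\omega_i)/W$ and with mean $r(i)/W$. Since $r$ is null, an honest juror has $\mathbb P\{Z_i=1\}=\mathbb P\{Z_i=-1\}=q/2$, where $q=\mathbb Ew/W$. This law does not depend on her table.

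Let $S$ be the sum of the variables of the jurors other than $i$. By the symmetry of $S$, and with $\operatorname{sgn}0=0$,
$$\mathbb E[\operatorname{sgn}(Z_i+S)\mid Z_i]=\iota Z_i,\qquad \iota=\mathbb P\{S\in\{0,1\}\}.$$
Given that $S$ has $t$ nonzero terms, the last probability is $2^{-t}\binom t{\lfloor t/2\rfloor}\ge(2t+2)^{-1/2}$. Jensen's inequality gives $\iota\ge(2qN+2)^{-1/2}\ge\gamma W$. Take $J=(\gamma W/\iota)\operatorname{sgn}\sum_iZ_i$. ∎

Let $n=\lfloor N/2\rfloor$. A *tally* consists of two things. The first is a finite family of vectors $z_\kappa\in\mathbb R^K$ with coordinate sum zero, together with statistics $M_\kappa$ and $D_\kappa$. The second is a randomized rule that computes a lottery $P^I$ and weights $h^I_\kappa>0$ from the questions and ballots of any set $I$ of $n-1$ agents. We require the following, where (T2) and (T3) must hold for all questions and ballots.

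**(T1)** Each $D_\kappa-M_\kappa$ is null and $W$-sparse.

**(T2)** Let $A$ be a set of $n$ agents, $i\in A$ and $I=A\setminus\{i\}$. The mean $L^A$ of $P^I+\sum_\kappa h^I_\kappa M_\kappa(i)z_\kappa$ over the coins of the rule does not depend on the choice of $i\in A$.

**(T3)** For each $j$, $\ \sum_\kappa h^I_\kappa\,|z_{\kappa,j}|\,(\sup|M_\kappa|+1/\gamma)\le P^I_j$.

Here $M_\kappa$ describes the influence that an agent has in the tally, and $D_\kappa$ the influence that we want her to have.

After collecting the ballots, JVS picks a uniformly random set $A$ of $n$ agents and a uniformly random $i^*\in A$, and sets $I=A\setminus\{i^*\}$. The other $N-n$ agents form the jury, which gives a verdict $J_\kappa$ on each statistic $D_\kappa-M_\kappa$. The winner is drawn from
$$P^I+\sum_\kappa h^I_\kappa\Big(M_\kappa(i^*)+\frac{n}{(N-n)\gamma}J_\kappa\Big)z_\kappa, \tag{5}$$
which is a lottery by (T3).

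**Lemma 2.2.** *Under honest voting the winner has law $\mathbb EL^A$. If all agents other than $i$ are honest, then the law of the winner given $\omega_i$ and $B_i$ is*
$$a+\frac nN\sum_\kappa\bar h_\kappa D_\kappa(i)\,z_\kappa. \tag{6}$$
*Here $a$ does not depend on $(\omega_i,B_i)$, and $\bar h_\kappa>0$ is the mean of $h^I_\kappa$ for a uniformly random set $I$ of $n-1$ agents other than $i$.*

*Proof.* Given the roles, the verdicts are independent of the tally, and they have mean zero when the jurors are honest. This proves the first claim.

With probability $n/N$ we have $i\in A$. The verdicts then contribute nothing in expectation, and by (T2) we may suppose that $i=i^*$. So the mean of (5) is a constant plus $\sum_\kappa\bar h_\kappa M_\kappa(i)z_\kappa$.

With probability $(N-n)/N$ agent $i$ is a juror. Then $I$ is again uniform among the sets of $n-1$ other agents. By Lemma 2.1, the mean of (5) is a constant plus
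$$\frac n{N-n}\sum_\kappa\bar h_\kappa\big(D_\kappa(i)-M_\kappa(i)\big)z_\kappa.$$
When the two cases are averaged, the terms $M_\kappa(i)$ cancel. ∎

### 2.2. One-bit ballots

A question consists of two independent uniform candidates $j,k$ and a price $\theta$ uniform in $[-1,1]$. The honest agent votes for $j$ if $x_j-\theta>x_k$, and for $k$ otherwise. Whatever her vote, she pays $\theta$ if $j$ is elected.

**Theorem 2.3.** *For $K\ge3$ and $N\ge K^2$, there is a truthful scheme with these questions and payments whose regret is at most $13K\sqrt N\ln K$.*

*Proof.* Let $X=Ke_\ell$, where $\ell$ is the candidate voted for. An honest agent votes for $\ell$ with probability $(1+x_\ell-\bar x)/K$, where $\bar x$ is the average of her table. For each pair $j<k$ put
$$M_{jk}=\langle z_{jk},X\rangle,\qquad D_{jk}=\frac K2\langle z_{jk},X\rangle\,\mathbf 1\{\text{the question names both $j$ and $k$}\}.$$
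Both statistics have honest mean $x_j-x_k$. Their difference has absolute value at most $K^2/2$ if the question names both candidates, which has probability $2/K^2$. It is at most $K$ if the question names just one of them, which has probability at most $4/K$, and it vanishes otherwise. So (T1) holds with $W=K^2/2$.

Set $\tau=3K\sqrt N$, and let $V_j$ be the number of votes for $j$ in $I$. Draw independent $\Gamma_j$, each a sum of $n-V_j\ge1$ standard exponential variables. As in the classical problem of points, $\Gamma_j$ is the time that $j$ still needs to reach $n$ votes if further votes arrive at random. Put
$$P^I=p(-K\Gamma),\qquad h^I_{jk}=P^I_jP^I_k/\tau.$$
Condition (T3) holds because $K+1/\gamma\le K+K\sqrt{5.5N}\le\tau$.

Suppose that $i$ votes for $\ell$. By (4), the vector in (T2) equals $(p+K\partial_\ell p)(-K\Gamma)$. For every $y$,
$$\int_0^\infty e^{-t}(p+K\partial_\ell p)(y-Kte_\ell)\,dt=p(y),$$
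since the integrand is the derivative of $-e^{-t}p(y-Kte_\ell)$. Thus the vote removes one exponential summand from $\Gamma_\ell$. It follows that $L^A=\mathbb Ep(-K\Gamma')$, where $\Gamma'_j$ has $n-V'_j$ summands and $V'$ counts the votes of all of $A$. This proves (T2).

Consider an agent with question $(j,k,\theta)$ and $j\ne k$. By (6), changing her vote from $k$ to $j$ adds $\lambda z_{jk}$ to the law of the winner, for some $\lambda>0$. Her expected utility changes by $\lambda(x_j-\theta-x_k)$, so the honest vote is optimal. If $j=k$ she has no choice to make.

For the regret, apply (3) to $y=-K\Gamma'$ with $\alpha=n/N\ge1/3$ and
$$\zeta_j/K=(V'_j-\mathbb EV'_j)+(n-V'_j-\Gamma'_j).$$
For $s\ge0$, Hoeffding's bound and $e^s/(1+s)\le e^{s^2/2}$ give $\mathbb Ee^{s\zeta_j/K}\le e^{5ns^2/8}$. Therefore $\mathbb E\max_j\zeta_j\le K\sqrt{1.25N\ln K}$, and the regret is at most
$$3\big(3K\sqrt N\ln K+K\sqrt{1.25N\ln K}\big)\le13K\sqrt N\ln K.\qquad∎$$

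### 2.3. Longer ballots

A ranking of $2m$ items settles about $m^2$ comparisons, which makes the jury $m$ times more effective. To obtain the same gain in the tally, we represent each ballot by a differential operator that is close to a translation. The next lemma provides a noise that keeps products of such operators positive.

**Lemma 2.4.** *For every $\tau>0$ there is a symmetric random vector $\xi\in\mathbb R^K$ with $\mathbb E\max_j|\xi_j|\le C\tau\ln K$ and the following property. For every bounded measurable $g\ge0$, the function $\tilde g(y)=\mathbb Eg(y+\xi)$ is smooth, and $|\partial^\beta\tilde g|\le\tau^{-|\beta|}\tilde g$ pointwise for every multi-index $\beta$.*

*Proof.* Let
$$\varphi(t)=\frac32\int_{-1}^1(1-|s|)^2e^{\mathrm its}\,ds=\frac{6(t-\sin t)}{t^3}.$$
Then $\varphi(t)\ge c/(1+t^2)$. The derivative $\varphi^{(r)}$ is the Fourier transform of a bounded continuous function supported in $[-1,1]$ whose derivative has total variation $O((r+1)^2)$. Two integrations by parts give $|\varphi^{(r)}(t)|\le C(r+1)^2/(1+t^2)$. Hence $|\varphi^{(r)}|\le C_0^r\varphi$ for all $r\ge0$ and an absolute constant $C_0$.

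Let $L=\lceil\ln K\rceil\ge2$. Leibniz's rule gives $|(\varphi^L)^{(r)}|\le(C_0L)^r\varphi^L$. Let $\eta_1,\dots,\eta_K$ be independent with density proportional to $\varphi^L$, and put $\xi=C_0L\tau\eta$. The derivative bounds follow by differentiating the density of $\xi$.

Finally, $\varphi(t)\ge1-t^2/20$ gives $\int\varphi^L\ge c/\sqrt L$, and $\varphi(t)\le7/t^2$ for $|t|\ge6$. Since $7/36<1/e$,
$$\mathbb E\max_j|\eta_j|\le6+CK\sqrt L\int_6^\infty t\,(7/t^2)^L\,dt=O(1).\qquad∎$$

**Theorem 2.5.** *Let $K\ge3$, $2\le m\le K$ and $N\ge\max\{m^6,(K/m)^2\}$. There is a truthful scheme with $2\,(2m)!$ possible ballots whose regret is at most $C(K/m)\sqrt N\ln K$.*

*Proof.* Put $\rho=K/m$ and $\tau=100\rho\sqrt N$.

*Questions.* We need a list of $m$ uniform, pairwise independent candidates in which no candidate occurs more than twice. With probability $\binom m2/(K\lfloor m/2\rfloor)\le1$, join the positions by a uniformly random matching with $\lfloor m/2\rfloor$ edges. Otherwise leave them all separate. Then give the resulting classes distinct uniformly random candidates. Any two positions agree with probability $1/K$, so by symmetry they are independent.

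Draw two independent lists $j_1,\dots,j_m$ and $k_1,\dots,k_m$ of this kind, and independent prices $\theta_1,\dots,\theta_m$ uniform in $[-1,1]$. The agent is asked to rank the $2m$ numbers $x_{j_s}-\theta_s$ and $x_{k_t}$. Let $v_{st}=1$ if she ranks the former above the latter, and $v_{st}=-1$ otherwise. Given the lists, the honest mean of $v_{st}$ is $x_{j_s}-x_{k_t}$.

For each of the $K^3$ ordered triples $\kappa=(j,k,\ell)$ let $z_\kappa=2e_j-e_k-e_\ell$. Draw a uniform triple $\kappa_0$ and a price $\theta_0$ uniform in $[-2,2]$. The agent also reports a sign $v_0$, which is honestly $1$ if and only if $\langle z_{\kappa_0},x\rangle>\theta_0$.

*Statistics.* Let $u_s=Kv_{ss}e_{j_s}$ and
$$X=\frac1m\sum_su_s,\qquad Y=\frac1{2m(m-1)}\sum_{s\ne t}u_su_t^{\mathsf T}.$$
Under honest voting the $u_s$ are pairwise independent with mean $x^\circ=(x_j-\bar x)_j$. Hence $\mathbb EX=x^\circ$ and $\mathbb EY=x^\circ x^{\circ\mathsf T}/2$. No candidate occurs more than twice in a list, so every ballot satisfies $\|X\|_\infty\le2\rho$ and
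$$0\preceq XX^{\mathsf T}-2Y=\frac1{m(m-1)}\sum_s(u_s-X)(u_s-X)^{\mathsf T}\preceq4\rho^2\,\mathrm{Id}. \tag{7}$$

The tally is indexed by the pairs $j<k$ and the triples. For pairs put
$$M_{jk}=\Big(1-\frac3\tau\Big)\langle z_{jk},X\rangle,\qquad D_{jk}=\Big(1-\frac3\tau\Big)\frac{\rho^2}2\sum_{s,t:\,\{j_s,k_t\}=\{j,k\}}v_{st}\langle z_{jk},e_{j_s}\rangle.$$
Both have honest mean $(1-3/\tau)(x_j-x_k)$. For triples put
$$M_\kappa=\frac{3\langle z_\kappa,X\rangle+z_\kappa^{\mathsf T}Yz_\kappa}\tau,\qquad D_\kappa=\frac{-4+2K^3(3+\theta_0)(1+v_0)\mathbf 1\{\kappa_0=\kappa\}}\tau.$$
With $t=\langle z_\kappa,x\rangle\in[-2,2]$, both have honest mean $(3t+t^2/2)/\tau$, because $3t+t^2/2=-4+\int_{-2}^t(3+\theta)\,d\theta$.

We check sparsity. For a pair,
$$|D_{jk}-M_{jk}|\le\frac{\rho^2}2\,\#\{(s,t):\{j_s,k_t\}=\{j,k\}\}+\rho\,\#\{s:j_s\in\{j,k\}\}.$$
This bound is at most $8\rho^2$ and has mean $3$. For a triple, $|M_\kappa|\le(24\rho+64\rho^2)/\tau$. Since $N\ge\rho^2$, this gives
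$$|D_\kappa-M_\kappa|\le1+(20K^3/\tau)\mathbf 1\{\kappa_0=\kappa\}.$$
This bound has mean at most $2$, and it is at most $2\rho^2$ because $N\ge m^6$. So (T1) holds with $W=8\rho^2$. For every index $\kappa$ we also have
$$\sup|M_\kappa|+1/\gamma\le4\rho+15\rho\sqrt N\le\tau/2. \tag{8}$$

*Ballots as operators.* Associate with agent $i$ the operator
$$O_i=1+\langle X_i,\partial\rangle+\partial^{\mathsf T}Y_i\partial.$$
Define the positive functions $q_{jk}=p_jp_k/\tau$ and $q_{(j,k,\ell)}=p_jp_kp_\ell/(6\tau)$. We claim that
$$O_ip=p+\sum_\kappa q_\kappa M_\kappa(i)\,z_\kappa, \tag{9}$$
where the sum runs over pairs and triples.

Indeed, $p$ is the gradient of $\tau\ln\sum_je^{y_j/\tau}$. For $r=2,3$, the $r$th derivative of this function in a direction $x$ is $\tau^{1-r}$ times the $r$th central moment of $x_j$ under $j\sim p$. If $j,k,\ell$ are independent with law $p$, then $\mathbb E(2x_j-x_k-x_\ell)^r$ is six times that moment. Polarization gives
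$$\langle X,\partial\rangle p=\sum_{\text{triples}}q_\kappa\langle z_\kappa,X\rangle z_\kappa,\qquad(\partial^{\mathsf T}Y\partial)\,p=\frac1\tau\sum_{\text{triples}}q_\kappa(z_\kappa^{\mathsf T}Yz_\kappa)z_\kappa.$$
Together with (4), this proves (9).

*Positivity.* Consider the commutative Banach algebra of power series $S=\sum_\beta c_\beta\partial^\beta$ with norm $\|S\|=\sum_\beta|c_\beta|\tau^{-|\beta|}$. It acts on the smooth functions $f$ with $\sup_{\beta,y}\tau^{|\beta|}|\partial^\beta f(y)|<\infty$. By Taylor's theorem, $\exp\langle v,\partial\rangle$ acts as translation by $v$. Averaging over $v$ shows that, for $\Sigma\succeq0$, the element $\exp(\partial^{\mathsf T}\Sigma\partial/2)$ acts as convolution with the centred Gaussian of covariance $\Sigma$. Lemma 2.4 gives $|S\tilde g|\le\|S\|\,\tilde g$ pointwise for bounded $g\ge0$.

The linear and quadratic parts of $O_i$ have norms at most $K/\tau$ and $(K/\tau)^2/2$, and $K/\tau\le1/100$. The logarithmic series therefore gives
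$$O_i=\exp\Big(\langle X_i,\partial\rangle-\tfrac12\partial^{\mathsf T}(X_iX_i^{\mathsf T}-2Y_i)\partial+E_i\Big),\qquad\|E_i\|\le(K/\tau)^3.$$
Since $N\ge m^6$, we have $N(K/\tau)^3\le10^{-6}$. Hence $\|\exp(\sum_{i\in I}E_i)-1\|\le1/2$ for every set $I$ of agents. Define a linear functional on bounded functions by
$$T_Ig=\Big[\exp(2\rho^2N\,\partial^{\mathsf T}\partial)\prod_{i\in I}O_i\;\tilde g\Big](0).$$
By (7), the matrix $\Sigma=4\rho^2N\,\mathrm{Id}-\sum_{i\in I}(X_iX_i^{\mathsf T}-2Y_i)$ lies between $0$ and $4\rho^2N\,\mathrm{Id}$. Let $Z$ be a centred Gaussian vector of covariance $\Sigma$, independent of $\xi$, and let $y_I=\sum_{i\in I}X_i+Z+\xi$. For all questions and ballots and all bounded $g\ge0$, we have shown that
$$\tfrac12\,\mathbb E_{Z,\xi}\,g(y_I)\le T_Ig\le\tfrac32\,\mathbb E_{Z,\xi}\,g(y_I). \tag{10}$$

*The tally.* Put $P^I=T_Ip$ and $h^I_\kappa=T_Iq_\kappa$. These are positive by (10), and $P^I$ is a lottery because $T_I1=1$. Smoothing commutes with derivatives, so (9) shows that the vector in (T2) is $T_Ap$, which does not depend on the choice of $i$. Moreover $\sum_\kappa q_\kappa|z_{\kappa,j}|\le2p_j/\tau$. Applying the positive functional $T_I$ and using (8) gives (T3).

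*Payments.* Substitute the $D_\kappa$ in (6). Up to a vector that does not depend on the ballot of agent $i$, the law of the winner is
$$\sum_{s,t}\lambda_{st}v_{st}(e_{j_s}-e_{k_t})+\lambda_0v_0z_{\kappa_0}.$$
Each $\lambda$ is one of the $\bar h_\kappa$ multiplied by a nonnegative number determined by $\omega_i$. Define $\hat\lambda$ in the same way, with $h^I_\kappa$ in place of $\bar h_\kappa$. If $i$ is a juror, charge her
$$\frac N{N-n}\Big(\sum_{s,t}\hat\lambda_{st}v_{st}\theta_s+\hat\lambda_0v_0\theta_0\Big),$$
and otherwise charge her nothing. Up to a term that does not depend on her ballot, her expected utility is
$$\sum_{s,t}\lambda_{st}v_{st}(x_{j_s}-\theta_s-x_{k_t})+\lambda_0v_0\big(\langle z_{\kappa_0},x\rangle-\theta_0\big).$$
The honest ballot maximizes every summand, so the scheme is truthful.

*Regret.* The expected loss of a lottery is a linear function of it with nonnegative coefficients $G_{\rm best}-G_j$. By Lemma 2.2 and (10), the regret is at most $3/2$ times that of $\mathbb Ep(y_A)$. Apply (3) with $\alpha=n/N$. The centred sum $\sum_{i\in A}X_i$ and the Gaussian $Z$ each contribute $O(\rho\sqrt{N\ln K})$ to $\mathbb E\max_j\zeta_j$, and $\xi$ contributes $O(\tau\ln K)$. The regret is thus $O(\rho\sqrt N\ln K)$. ∎

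**Corollary 2.6.** *For $K\ge3$, $1\le b\le K$ and $N\ge K^6$,*
$$R(N,K,b)\le C\,\frac Kb\sqrt N\,\ln K\,\ln(2b).$$

*Proof.* For $b<16$ use Theorem 2.3. Otherwise use Theorem 2.5 with $m=\lfloor b/(2\log_2b)\rfloor\ge2$, for which $2\,(2m)!\le(2m)^{2m}\le2^b$. ∎

## 3. NEAR-OPTIMALITY OF THE JURY VOTING SCHEME

The lower bound allows correlated questions, different rules for different agents, and arbitrary counting rules and payments. It uses only the tables in $Q=\{0,\frac12,1\}^K$.

**Theorem 3.1.** *Let $K\ge3$, $1\le b\le K$ and $N\ge CK^8$. Every $b$-bit scheme that is truthful for tables in $Q$ has regret at least $c(K/b)\sqrt N$ on such tables.*

Three preference levels are necessary for such a bound. On $\{0,1\}^K$ the scheme behind (1), with ties broken in a fixed order, is truthful without payments, because an additional vote for $j$ can only change the winner to $j$.

We first sketch the argument. Suppose that the race is between $j$ and $k$ alone. Truthfulness then forces an agent's influence to be nearly monotone in $x_j-x_k$. A ballot that says something about $x_j$ and nothing about $x_k$ must therefore be nearly ignored. But $b$ bits can be informative about both members of only $O(b^2)$ pairs. So for some pair, only a fraction $O(b^2/K^2)$ of the electorate counts.

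### 3.1. The influence of a single ballot

Let $U$ be the uniform law on $Q$. Fix a partition of $Q$ into at most $2^b$ cells, and let $B$ be the cell containing $x\sim U$.

For $j\ne k$, call a cell *$v$-full* if its tables with $x_j=v$ show all three values of $x_k$. Say that $k$ is *hidden given $j$* if, for each $v\in\{0,\frac12,1\}$, the cell $B$ is $v$-full with probability at least $1/2$ given $x_j=v$. The pair $\{j,k\}$ is *exposed* if neither member is hidden given the other. A cell *pins* the pair if both coordinates are constant on it. Let $\chi_{jk}=1$ for an exposed pair, and otherwise let $\chi_{jk}$ be the probability that $B$ pins the pair.

**Lemma 3.2.** $\sum_{j<k}\chi_{jk}\le243\,b^2$.

*Proof.* We measure information in bits. If $k$ is not hidden given $j$, then with probability at least $1/6$ the pair $(B,x_j)$ leaves at most two values for $x_k$. Hence
$$I(x_j,x_k;B)\ge I(x_k;B\mid x_j)\ge\tfrac16\log_2\tfrac32>\tfrac1{11}.$$
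The coordinates are independent, so $\sum_{k\ne j}I(x_k;B\mid x_j)\le b$, and the sum of $I(x_j,x_k;B)$ over disjoint pairs is also at most $b$. In the graph of exposed pairs, all degrees and all matchings thus have size at most $11b$. The endpoints of a maximal matching cover every edge, so there are at most $242b^2$ edges.

Let $\nu$ be the number of coordinates that are constant on $B$. A cell with at least $t$ constant coordinates has probability at most $3^{-t}$, so $\mathbb P\{\nu\ge t\}\le2^b3^{-t}$. The expected number of pinned pairs is
$$\sum_{t\ge1}(t-1)\,\mathbb P\{\nu\ge t\}\le\binom b2+\sum_{r\ge1}(b+r-1)3^{-r}\le b^2.\qquad∎$$

**Lemma 3.3.** *Let $f$ map $Q$ to lotteries, be constant on cells, and satisfy $\langle f(x)-f(x'),x-x'\rangle\ge0$ for all $x,x'\in Q$. Fix $j\ne k$ and real numbers $a_\ell$, and put*
$$\phi=\frac{f_j-f_k}2,\qquad\lambda=\sum_{\ell\ne j,k}|f_\ell-a_\ell|.$$
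*Then*
$$\mathbb E_U|\phi-\mathbb E_U\phi|\le2\sqrt{\chi_{jk}\operatorname{Var}_U\phi}+152\,\mathbb E_U\lambda.$$

*Proof.* The claim is clear for an exposed pair. By symmetry we may otherwise assume that $k$ is hidden given $j$. Let $d(x)=x_j-x_k$. Since the coordinates of $f(x)-f(x')$ sum to zero,
$$0\le\langle f(x)-f(x'),x-x'\rangle\le\big(\phi(x)-\phi(x')\big)\big(d(x)-d(x')\big)+2\lambda(x)+2\lambda(x').$$
Distinct values of $d$ differ by at least $1/2$, so
$$d(x)>d(x')\quad\Longrightarrow\quad\phi(x')\le\phi(x)+4\lambda(x)+4\lambda(x'). \tag{11}$$

Write $\bar\lambda=\mathbb E_U\lambda$. For each $v$, the $v$-full cells have total probability at least $1/6$. So one of them, say $C_v$, has $\lambda(C_v)\le6\bar\lambda$. On $C_v$ the function $d$ takes each of the values $v-1$, $v-\frac12$ and $v$. By (11),
$$\phi(C_1)\le\phi(C_{1/2})+48\bar\lambda,\qquad\phi(C_{1/2})\le\phi(C_0)+48\bar\lambda.$$

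A cell $C$ that does not pin the pair contains a table with $d<1$ and a table with $d>-1$. Compare the first with $C_1$ and the second with $C_0$ by (11). With $\phi^*=\phi(C_{1/2})$, this gives
$$|\phi(C)-\phi^*|\le4\lambda(C)+72\bar\lambda.$$

Let $F$ be the event that $B$ does not pin the pair, and let $\bar\phi=\mathbb E_U\phi$ and $s=\sqrt{\chi_{jk}\operatorname{Var}_U\phi}$. The last display gives $\mathbb E[|\phi-\phi^*|\mathbf 1_F]\le76\bar\lambda$. The Cauchy–Schwarz inequality gives $\mathbb E[|\phi-\bar\phi|\mathbf 1_{F^c}]\le s$. Since $\phi-\bar\phi$ has mean zero, these imply $\mathbb P(F)\,|\phi^*-\bar\phi|\le s+76\bar\lambda$. Adding the three bounds proves the lemma. ∎

### 3.2. A close race between two candidates

*Proof of Theorem 3.1.* Let $R$ be the regret on tables in $Q$, and put $R_0=(K/b)\sqrt N$. We may assume that $R\le R_0$. The hypotheses give $K\le\sqrt N\le R_0\le N$ and $KR_0^3\le N^2$.

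For a pair $j\ne k$ and $|\delta|\le1/2$, define a law $\mu_\delta$ on $Q$ as follows. With probability $1/2$ the table is $e_j+e_k$. Otherwise it has density $1+\delta\,d(x)$ with respect to $U$, where $d(x)=x_j-x_k$. Note that $\mu_\delta\ge U/4$. Draw the tables independently from $\mu_\delta$. Then $S=G_j-G_k$ has mean $N\delta/6$ and variance at most $N/6$.

Let $\varepsilon$ be the probability that the winner is neither $j$ nor $k$. For any other $\ell$, the variable $(G_j+G_k)/2-G_\ell$ has mean $N/2$ and variance at most $N$. It is therefore below $N/4$ with probability at most $16/N$. By Markov's inequality, a loss of at least $N/4$ has probability at most $4R/N$. Hence
$$\varepsilon\le\frac{4R+16K}N\le\frac{20R_0}N. \tag{12}$$

*Step 1: the outcome responds slowly to $\delta$.* For each $i$ and $\omega_i$, the honest rule partitions $Q$ and so defines numbers $\chi^i_{jk}$. By Lemma 3.2 and $\binom K2\ge K^2/3$, we can choose the pair so that
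$$\sum_i\mathbb E\chi^i_{jk}\le729\,b^2N/K^2=(27N/R_0)^2. \tag{13}$$

Let $P$ be the indicator vector of the winner, and let $f_i(x)=\mathbb E[P\mid\omega_i,\,x_i=x]$. This depends on $x$ only through the honest ballot. Average the truthfulness inequalities over the other tables. Then add the inequality for $x$ imitating $x'$ to the inequality for $x'$ imitating $x$. The payments cancel, leaving the usual weak monotonicity condition
$$\langle f_i(x)-f_i(x'),x-x'\rangle\ge0.$$
So Lemma 3.3 applies to $f_i$. We take $a_\ell=\mathbb E_{\mu_\delta}f_{i,\ell}$ and call the resulting functions $\phi_i$ and $\lambda_i$.

For a linear functional $\psi$, put $g_i=\psi(f_i(x_i))-\mathbb E_{\mu_\delta}\psi(f_i)$. Given all the questions, these variables are independent and centred, so they are orthogonal. Also $\mathbb E[\psi(P)g_i]=\mathbb Eg_i^2$. Bessel's inequality gives $\sum_i\mathbb Eg_i^2\le\mathbb E\psi(P)^2$.

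Apply this to $\psi(P)=(P_j-P_k)/2$ and to $\psi(P)=P_\ell$ for each $\ell\ne j,k$. Using $U\le4\mu_\delta$ and the Cauchy–Schwarz inequality, we obtain
$$\sum_i\mathbb E\operatorname{Var}_U\phi_i\le1,\qquad\sum_i\mathbb E\,\mathbb E_U\lambda_i\le4\sqrt{NK\varepsilon}. \tag{14}$$

Let $\Psi(\delta)=\mathbb E[P_j-P_k]/2$, a polynomial in $\delta$. Differentiating the product law gives $\Psi'(\delta)=\frac12\sum_i\mathbb E\,\mathbb E_U[\phi_i\,d]$. Since $\mathbb E_Ud=0$ and $|d|\le1$, Lemma 3.3 and (12)–(14) yield
$$\Psi'(\delta)\le\frac{27N}{R_0}+304\sqrt{20KR_0}\le\frac{1400N}{R_0}. \tag{15}$$

*Step 2: small regret requires a fast response.* Let $\Delta=R+\sqrt N$ and $\delta_0=120\Delta/N$. If $\delta_0>1/2$, then $\Delta\ge R_0/240$.

Otherwise take $\delta=\delta_0$. Then $\mathbb ES=20\Delta$, and Chebyshev's inequality gives $\mathbb P\{S\le10\Delta\}\le1/600$. By Markov's inequality for the loss, $k$ wins with probability at most $1/10+1/600$. By (12), $\varepsilon\le16\Delta/N\le1/15$. Hence $\Psi(\delta_0)\ge1/3$, and in the same way $\Psi(-\delta_0)\le-1/3$. Integrating (15) gives $1/3\le168000\,\Delta/R_0$. In both cases
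$$R+\sqrt N\ge cR_0. \tag{16}$$

*Step 3: $R\ge c\sqrt N$.* This step does not use truthfulness, and we choose the pair afresh. We may assume that $R\le\sqrt N$. For $x\sim U$ and any partition into at most $2^b\le2^K$ cells,
$$\sum_{k\ge2}H(x_k\mid B,x_1)\ge(K-1)\log_23-K\ge0.08\,(K-1).$$
Take $j=1$ and a candidate $k$ for which this conditional entropy is at least $0.08$ on average over agents and questions.

An estimate of $d(x)$ with error less than $1/4$, together with $x_1$, determines $x_k$. By Fano's inequality, the mean squared error of estimating $d(x_i)$ from $(\omega_i,B_i)$, averaged over $i$, is therefore at least a positive absolute constant under $U$. The same holds under $\mu_0\ge U/2$.

Draw the tables from $\mu_0$ and condition on all questions and ballots. The tables are then independent of one another and of the winner. The conditional variance of $S$ is at most $N$ and has mean at least $c_1N$, for an absolute constant $c_1>0$. The conditional mean of $S$ has second moment at most $N$. So with probability at least $c_1/4$, the conditional variance is at least $c_1N/2$ and the conditional mean has absolute value at most $2\sqrt{N/c_1}$.

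On this event, the Berry–Esseen theorem shows that the conditional distribution function of $S$ is within $O(N^{-1/2})$ of the corresponding normal one. For $N$ larger than an absolute constant, each of $S\ge\sqrt N$ and $S\le-\sqrt N$ then has conditional probability at least an absolute constant $c_2>0$. For such $N$, (12) also gives $\varepsilon\le20/\sqrt N\le c_1/8$. Whichever of $j$ and $k$ wins, one of these two events causes a loss of at least $\sqrt N$. Thus $R\ge(c_1c_2/8)\sqrt N$.

Combining this with (16) proves the theorem. ∎

## 4. CONCLUSIONS

With payments and secret questions, selfish agents can elect a nearly optimal candidate while each discloses a single bit, and honesty is an exact equilibrium for every profile of preferences. For $1\le b\le K$ and $N\ge CK^8$, the optimal regret with $b$-bit ballots is $(K/b)\sqrt N$ up to logarithmic factors. The loss relative to obedient voting arises because a truthful scheme can use a ballot in a close race only if it is informative about both contenders.

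The bounds in (2) differ by a factor $\ln K\,\ln(2b)$, and we have not determined the optimal regret for small electorates. Our schemes rely on each agent being ignorant of her role and of the questions put to the others. We do not claim that honesty is a dominant strategy, and we impose neither budget balance nor voluntary participation. Finally, the one-bit scheme is elementary to run, whereas the tally of Theorem 2.5 involves $K$-dimensional integrals. It would be useful to have an efficient exact sampler for it.
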